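# PROTRON: Tight Regret Bounds for Proper Bandit Multiclass Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial multiclass prediction with bandit feedback under the log-loss with parameter $\alpha$. There are $k$ labels and $n$ features, and $B=\alpha RD$, where $R$ and $D$ bound the norms of examples and weight matrices. The NEWTRON algorithm of Hazan and Kale has regret $O(nk^3\min\{\alpha^{-1}e^{4B}\log T,\ RD\,T^{2/3}\})$. It is proper: its weight matrix does not depend on the current example.

We improve both terms with efficient proper algorithms, and we prove lower bounds for all proper algorithms. For constant $B\ge1$, the optimal regret is $\Theta(nk^2\log T)$. The optimal coefficient of $\log T$ grows as $e^{\sqrt6B}$, up to a polynomial in $B$. For any fixed $k\ge3$, our bounds match up to powers of $\log T$, simultaneously for all $n\ge2$ and $B\ge1$. In particular, regret $T^{2/3-o(1)}$ is unavoidable when $\alpha$ is a large enough multiple of $\log T$. If the weight matrix may depend on the current example, a linear-time variant has log-loss regret at most $2RD\sqrt{kT}$ whenever $T\ge kB^2$.

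## 1 Introduction

A system that recommends one item to a user learns whether that item was wanted, but not which item should have been shown. Kakade, Shalev-Shwartz and Tewari [KSST08] modeled this as online multiclass prediction with bandit feedback. Their BANDITRON algorithm competes with linear predictors at the rate $T^{2/3}$. Abernethy and Rakhlin [AR09] asked for an efficient algorithm with rate $\sqrt T$, and proposed a log-loss with parameter $\alpha$ for this purpose.

Hazan and Kale [HK11] gave such an algorithm, NEWTRON, for $B\le\frac18\log T$. It draws a weight matrix independently of the current example, samples a label from that matrix's softmax distribution, and is charged that matrix's log-loss. Its regret bound is logarithmic in $T$ for constant $\alpha$ and rises to $T^{2/3}$ as $\alpha$ grows. Hazan and Kale asked whether the exponentially large constant can be improved.

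Later work reached $\sqrt T$ in wider ranges by changing the requirements. The bounds of [BOZ17, FKLMS18, vdH20, AKZ22, STSY25] compare the learner's *number of mistakes* with the comparator's surrogate loss. Moreover, these learners do not predict with the softmax of a matrix chosen in advance. For example, the improper algorithm of Foster et al. [FKLMS18] makes $\tilde O(\min\{nk^2e^{2B},k\sqrt{nT}\})$ excess mistakes. For the base-2 logistic loss, van der Hoeven [vdH20] obtains $O(kB\sqrt T)$ in linear time, and Shibukawa et al. [STSY25] obtain $O(B\sqrt{kT})$.

For the log-loss regret of proper learners, the bound of [HK11] has to our knowledge remained the best one. The closest lower bound is $\Omega(\sqrt{BT})/\alpha$ for $T=O(e^B)$, proved by Hazan, Koren and Levy [HKL14] for binary labels, where feedback is complete.

In this paper we determine the optimal regret of proper learners. The table lists some consequences for fixed $n,k,R,D$ and $T\to\infty$. Each entry in the last column is both an upper and a lower bound.

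| Regime | Bound from [HK11] | Optimal proper regret |
|---|---|---|
| $B\ge1$ constant | $O(nk^3\log T)$ | $\Theta(nk^2\log T)$ |
| Coefficient of $\log T$, up to $\mathrm{poly}(B)$ | $e^{4B}$ | $e^{\sqrt6B}$ |
| $B=c\log T$ | $T^{\min\{4c,\,2/3\}}$ | $T^{\min\{\sqrt6c,\,2/3\}+o(1)}$ |
| $B=T^c$, $0<c<\frac12$ | $T^{(2-c)/3+o(1)}$ | $T^{(2-2c)/3+o(1)}$ |

Evaluating the minimum label probability in Theorem 4 of [HK11] exactly would lower its exponent from $4$ to $2\sqrt2$, which still exceeds $\sqrt6$.

Our main algorithm, PROTRON, is an online Newton method [HAK07], like NEWTRON. It differs in two ways. Its gradient estimator never divides by the probability of the least likely label, and this leads to the exponent $\sqrt6$. It also clips the Hessian so that all but one eigenvalue of the label factor are equal, and this saves a factor of $k$.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, and $\|v\|_A^2=v^\top Av$. A matrix $W\in\mathbb R^{k\times n}$ is identified with the concatenation of its rows, so that $(d\otimes x)\cdot W=d\cdot Wx$. The standard basis of $\mathbb R^k$ is $e_1,\dots,e_k$, and $\mathbf 1$ is their sum. For $z\in\mathbb R^k$, let
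$$F(z)=\log\sum_ie^{z_i},\qquad \sigma(z)=\nabla F(z).$$
Logarithms are natural. Hidden constants are absolute unless stated otherwise.

### 2.2 Problem setup

An adversary fixes examples $(x_t,y_t)\in\mathbb R^n\times[k]$ with $\|x_t\|\le R$. Let $\mathcal K=\{W:\|W\|\le D\}$. In round $t$, a *proper* learner chooses $W_t\in\mathcal K$, possibly at random, and then sees $x_t$. A label $\hat y_t$ is drawn from $\sigma(\alpha W_tx_t)$. The learner observes $\hat y_t$ and whether $\hat y_t=y_t$. The loss and regret are
$$\ell_t(W)=-\frac1\alpha\log\sigma(\alpha Wx_t)_{y_t},\qquad \mathrm{Regret}=\mathbb E\sum_{t=1}^T\ell_t(W_t)-\min_{W^*\in\mathcal K}\sum_{t=1}^T\ell_t(W^*).$$
This is the quantity bounded in [HK11]. Let $\mathcal R^*$ be the infimum, over proper learners, of its worst-case value.

We assume $k\ge3$, $n\ge2$, $T\ge2$ and $B=\alpha RD\ge1$. Replacing $x$ by $x/R$, $W$ by $\alpha RW$, and $\alpha$ by $1$ multiplies every loss by $\alpha$. **In all algorithms, lemmas and proofs we therefore take $\alpha=R=1$ and $D=B$.** Then $\ell_t(W)=F(Wx_t)-(Wx_t)_{y_t}$ is nonnegative, convex and $\sqrt2$-Lipschitz. Its gradient is $(\sigma(Wx_t)-e_{y_t})\otimes x_t$, and $\ell_t(0)=\log k$.

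The regret depends on how small *two* label probabilities can be at once. This is measured by
$$\kappa:=k\,e^{B/\sqrt2}+e^{\sqrt{3/2}\,B},\qquad\text{so that}\qquad \kappa^2=\Theta\big(k^2e^{\sqrt2B}+e^{\sqrt6B}\big).$$
The next two lemmas are proved in Appendix A.

**Lemma 1.** *If $\|z\|\le B$ and $i\ne j$, then $\sigma(z)_i\,\sigma(z)_j\ge(8\kappa)^{-2}$. Conversely, if $k\le1/\delta\le\max\{k,\kappa/14\}$, then some $z$ with $\|z\|\le B-1$ has $\sigma(z)_2=\sigma(z)_3=\delta$.*

**Definition 1.** For a positive distribution $p$, let $i(p)$ be a least likely label, and let $u$ be the unit vector along $e_{i(p)}-\mathbf 1/k$. Put
$$\omega(p)=\min\{1,\,8\kappa\,p_{i(p)}\},\qquad M(p)=I-(1-\omega(p))\,uu^\top .$$
One eigenvalue of $M(p)$ is $\omega(p)$, and the others are $1$.

**Lemma 2.** *Let $\|z\|,\|z+\Delta\|\le B$, $\Delta\cdot\mathbf 1=0$ and $p=\sigma(z)$. Then*
$$F(z+\Delta)\ge F(z)+p\cdot\Delta+\frac{\Delta^\top M(p)\Delta}{40B\kappa}.$$

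### 2.3 The potential lemma

The log-determinant argument of [HAK07] costs the dimension of the weight space, which is $nk$. For matrices of the form $M(p)\otimes xx^\top$, the cost is only $2n$. The proof is in Appendix B.1.

**Lemma 3.** *Let $\lambda,\beta>0$ and $\|x_t\|\le1$. Let $0\prec M_t\preceq I_k$ have at least $k-1$ eigenvalues equal to $1$. Put $V_t=\sqrt\beta\,M_t^{1/2}\otimes x_t\in\mathbb R^{kn\times k}$ and $A_t=\lambda I+\sum_{s\le t}V_sV_s^\top$. Then*
$$\sum_{t=1}^T\|V_t^\top A_t^{-1}V_t\|_2\le2n\log\Big(1+\frac{\beta T}{\lambda n}\Big).$$

## 3 The PROTRON algorithm

Subtracting the average row from every row of $W$ preserves all losses and does not increase $\|W\|$. So it suffices to compete with $\mathcal K_0=\{W\in\mathcal K:\mathbf 1^\top W=0\}$.

> **Algorithm 1: PROTRON.** Parameters: $\lambda>0$, $\beta\ge0$, $\gamma\in[0,1]$.
>
> Set $W'_1=0$ and $A_0=\lambda I$. For $t=1,\dots,T$:
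>
> 1. Play $W_t=0$ with probability $\gamma$, and $W_t=W'_t$ otherwise.
> 2. Receive $x_t$. Let $p_t=\sigma(W'_tx_t)$ and $i_t=i(p_t)$. Averaged over step 1, $\hat y_t$ has distribution $p'_t=(1-\gamma)p_t+\frac\gamma k\mathbf 1$.
> 3. After the feedback, set $\tilde\nabla_t=d_t\otimes x_t$, where
> $$d_t=p_t-e_{i_t}-\frac{\mathbb 1[\hat y_t=y_t]}{p'_t(\hat y_t)}\,(e_{\hat y_t}-e_{i_t}).$$
> 4. Set $A_t=A_{t-1}+\beta\,M(p_t)\otimes x_tx_t^\top$.
> 5. Let $W'_{t+1}$ be the projection of $W'_t-A_t^{-1}\tilde\nabla_t$ onto $\mathcal K_0$ in the norm $\|\cdot\|_{A_t}$.

Step 1 is the exploration rule of NEWTRON. A round takes $O(n^2k^3)$ operations and one projection. When $\beta=0$, the projection is a rescaling and a round takes $O(nk)$ time.

**Statement and discussion of main theorem.** Define
$$\Phi=n\kappa^2\log\Big(1+\frac{\sqrt T}{n\kappa^{3/2}}\Big),\qquad \Psi=\min\Big\{\big(kB\min\{B,\sqrt{nk}\}\,T^2\big)^{1/3},\ T\Big\}.$$
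Note that $\Phi=O(n\kappa^2\log T)$, and that $\Phi\le\sqrt{\kappa T}$ in every dimension.

**Theorem 4.** *There is an absolute constant $c_0>0$ such that the following hold.*

*(a) PROTRON can be tuned so that $\alpha\cdot\mathrm{Regret}\le641\,B\,\Phi$. It can also be tuned, with $\beta=0$, so that $\alpha\cdot\mathrm{Regret}\le3\,(B^2T^2k\log k)^{1/3}$.*

*(b) A polynomial-time proper learner achieves $\alpha\cdot\mathrm{Regret}=O(\Psi\log^{4/3}(kT))$.*

*(c) If $T\ge k^3$, then $\alpha\mathcal R^*\ge c_0\min\{\Phi,T^{2/3}\}/B$.*

*(d) If $T\ge k^3$ and $B\ge6\log T$, then $\alpha\mathcal R^*\ge c_0\Psi/\log T-1$.*

The following corollary, proved in Appendix B.3, combines the four parts. Here $\tilde\Theta$ hides powers of $\log T$ only.

**Corollary 5.** *Let $T$ be at least $k^3$ and at least a large absolute constant.*

*(i) If $k=O(1)$, or $T\ge\kappa^3$, or $B\ge6\log T$, then*
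$$\mathcal R^*=\tilde\Theta\big(\min\{\Phi,\Psi\}/\alpha\big).$$
*In the remaining case this holds up to a further factor of $k^{1/3}$.*

*(ii) If $T\ge n^4\kappa^6$, then $\alpha\mathcal R^*$ is within a factor $O(B)$ of $n\,(k^2e^{\sqrt2B}+e^{\sqrt6B})\log T$.*

*(iii) Fix $n,k,R,D$ and $c>0$. If $B=c\log T$, then $\mathcal R^*=T^{\min\{\sqrt6c,\,2/3\}+o(1)}$. If $B=T^c$ with $c\le1$, then $\mathcal R^*=T^{2(1-c)/3+o(1)}$.*

**Discussion of the bound.** Part (a) improves both terms of the NEWTRON bound. Its proof uses $B$ only as an upper bound on norms, so it also covers $B<1$ if $B$ is replaced by $1$.

Corollary 5(ii) answers the question about constants for proper learners: the exponent can be lowered to $\sqrt6B$ and no further. By part (iii), the range of $c$ in which $B=c\log T$ allows regret $T^{1/2+o(1)}$ extends from $c\le\frac18$ to exactly $c\le\frac1{2\sqrt6}$. So no proper learner, efficient or not, has $\sqrt T$ regret for every $\alpha$.

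The lower bounds depend on $W_t$ being chosen before $x_t$ is seen. Without that restriction, the same updates give a dimension-free $\sqrt T$ bound on the log-loss regret itself.

**Theorem 6.** *Suppose $W_t\in\mathcal K$ may depend on $x_t$, and $T\ge kB^2$. Then an algorithm using $O(nk)$ time per round has $\mathrm{Regret}\le2RD\sqrt{kT}$.*

When $T<kB^2$, the zero matrix already has regret at most $T\log k/\alpha\le RD\sqrt{kT}\log k$.

**Analysis.** We prove Theorem 4(a) and Theorem 6 here, using Lemmas 7 and 8 below. Parts (c) and (d) are proved in Section 4. Part (b) needs a second algorithm only when $B>\sqrt{nk}$, and is proved in Appendix B.2. We write $\mathbb E_t$ for expectation given the first $t-1$ rounds.

*Proof of Theorem 4(a).* Let $X=\sqrt T/(n\kappa^{3/2})$, and take
$$\gamma=0,\qquad\beta=\frac1{20B\kappa},\qquad\lambda=\frac{n\kappa^2}B\min\{1,X\}.$$
Use the notation of Lemma 3 with $M_t=M(p_t)$. Then $\tilde\nabla_t=\beta^{-1/2}V_tM_t^{-1/2}d_t$. The matrices $V_t$ and $A_t$ do not depend on $\hat y_t$, so Lemma 7 gives
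$$\mathbb E_t\big[\tilde\nabla_t^\top A_t^{-1}\tilde\nabla_t\big]\le\|V_t^\top A_t^{-1}V_t\|_2\,\frac{\mathbb E_t\|d_t\|^2}{\beta\,\omega(p_t)}\le320B\kappa^2\,\|V_t^\top A_t^{-1}V_t\|_2 .$$
By Lemmas 8 and 3,
$$\mathrm{Regret}\le\tfrac12Bn\kappa^2\min\{1,X\}+320Bn\kappa^2\log\Big(1+\frac{\beta T}{\lambda n}\Big).$$
Since $\beta T/(\lambda n)\le\max\{X,X^2\}$, the logarithm is at most $2\log(1+X)$. Also $\min\{1,X\}\le2\log(1+X)$. This gives $641B\Phi$.

For the second bound take $\beta=0$. Lemma 7 gives $\mathbb E_t\|\tilde\nabla_t\|^2\le2k/\gamma$, and step 1 gives $\mathbb E_t\ell_t(W_t)\le\ell_t(W'_t)+\gamma\log k$. With $\lambda=\sqrt{2kT/\gamma}/B$, Lemma 8 yields
$$\mathrm{Regret}\le B\sqrt{2kT/\gamma}+\gamma T\log k.$$
Choose $\gamma=(kB^2/(T\log^2k))^{1/3}$. If this exceeds $1$, use $\gamma=1$ instead. The regret is then at most $T\log k$, which is below the claimed bound. ∎

*Proof of Theorem 6.* Run PROTRON with $\beta=0$, $\gamma=\frac B2\sqrt{k/T}\le\frac12$ and $\lambda=k/\gamma$. In place of step 1, play a single matrix whose softmax on $x_t$ is $p'_t$.

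To construct it, let $z=W'_tx_t$, and let $z'$ be the vector $\log p'_t$ with its mean subtracted. The map $s\mapsto\log((1-\gamma)e^{s-F(z)}+\gamma/k)$ is $1$-Lipschitz, so $|z'_i-z'_j|\le|z_i-z_j|$ for all $i,j$. Both vectors sum to zero, and hence $\|z'\|\le\|z\|\le B\|x_t\|$. Thus $W_t=z'x_t^\top/\|x_t\|^2$ lies in $\mathcal K$. If $x_t=0$, take $W_t=0$.

As in the surrogate gap method of [vdH20], a negative term now cancels the variance. From $\log s\le s-1$,
$$\ell_t(W_t)-\ell_t(W'_t)=\log\frac{p_t(y_t)}{p'_t(y_t)}\le\frac{\gamma p_t(y_t)-\gamma/k}{p'_t(y_t)}\le2\gamma-\frac{\gamma}{k\,p'_t(y_t)}.$$
By Lemma 7, the $t$-th summand on the right side of Lemma 8, including its factor $\frac12$, is at most $\mathbb E[\gamma/(k\,p'_t(y_t))]$. Therefore
$$\mathrm{Regret}\le\frac{kB^2}{2\gamma}+2\gamma T=2B\sqrt{kT}.$$
Dividing by $\alpha$ restores the original units. ∎

It remains to prove the two lemmas. Both use only that $\hat y_t$ has conditional distribution $p'_t$.

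**Lemma 7.** *We have $\mathbb E_td_t=p_t-e_{y_t}$ and $\mathbb E_t\|d_t\|^2\le2/p'_t(y_t)$. If $\gamma=0$, then also $\mathbb E_t\|d_t\|^2\le16\kappa\,\omega(p_t)$.*

*Proof.* Drop the index $t$. We can write
$$d=(p-e_y)-\zeta\,(e_y-e_i),\qquad\zeta=\frac{\mathbb 1[\hat y=y]}{p'_y}-1.$$
The variable $\zeta$ has mean $0$ and variance $1/p'_y-1$. Both $\|p-e_y\|^2$ and $\|e_y-e_i\|^2$ are at most $2$. This proves the first two claims. It also shows that $\|d\|^2\le2$ when $y=i$.

Let $\gamma=0$. If $y\ne i$, Lemma 1 gives $p_y^2\ge p_yp_i\ge(8\kappa)^{-2}$. Hence
$$p_y\,\omega(p)=\min\{p_y,\,8\kappa p_ip_y\}\ge\frac1{8\kappa},$$
and so $2/p_y\le16\kappa\,\omega(p)$. If $y=i$, then $p_i\ge(8\kappa)^{-2}$ gives $\omega(p)\ge1/(8\kappa)$, and so $2\le16\kappa\,\omega(p)$. ∎

**Lemma 8.** *If $0\le\beta\le1/(20B\kappa)$, then for every $W^*\in\mathcal K_0$,*
$$\mathbb E\sum_{t=1}^T\big(\ell_t(W'_t)-\ell_t(W^*)\big)\le\frac{\lambda B^2}2+\frac12\sum_{t=1}^T\mathbb E\big[\tilde\nabla_t^\top A_t^{-1}\tilde\nabla_t\big].$$

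*Proof.* Let $E_t=W'_t-W^*$ and $\Delta_t=-E_tx_t$. By Lemma 2 and the unbiasedness of $d_t$,
$$\ell_t(W'_t)-\ell_t(W^*)\le\mathbb E_t[\tilde\nabla_t\cdot E_t]-\tfrac\beta2\,\Delta_t^\top M(p_t)\Delta_t .$$
Projection does not increase the $A_t$-distance to $W^*$, so
$$\|E_{t+1}\|^2_{A_t}\le\|E_t\|^2_{A_{t-1}}+\beta\,\Delta_t^\top M(p_t)\Delta_t-2\,\tilde\nabla_t\cdot E_t+\tilde\nabla_t^\top A_t^{-1}\tilde\nabla_t .$$
Combine the two inequalities and sum over $t$. The distances telescope, and $\|E_1\|^2_{A_0}\le\lambda B^2$. ∎

## 4 Lower bounds

We construct distributions under which certain labels occur fairly often, although good weight matrices give them very small probability. The unknown parameter affects only these labels. A learner must therefore either play a poor matrix or receive little information. Holding the optimum far from the origin with short examples is an idea from [HKL14].

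### 4.1 The hard distributions

Fix orthonormal vectors $f_0,\dots,f_m\in\mathbb R^n$, and numbers $a,b>0$ with $a^2+b^2=1$. Fix $Z\ge1$ and a vector $z^\circ$ with $\|z^\circ\|_\infty\le Z$, and put
$$p^\circ=\sigma(z^\circ),\qquad h=\frac1{2Z},\qquad\rho=\frac1{8Z}.$$
For an integer $r\le(k-1)/2$, call the labels $2,\dots,2r+1$ *special*, and let $\nu$ be the uniform distribution on them.

The derivative of $\sigma$ in a direction $\Delta$ has $\ell_1$ norm $\sum_i\sigma_i|\Delta_i-\sigma\cdot\Delta|\le\sqrt{\mathrm{Var}_\sigma\Delta}\le\|\Delta\|_\infty$. So the zero-sum vector
$$w=\sigma(hz^\circ)-\sigma(-hz^\circ)-\tfrac12(\nu-p^\circ)$$
has $\|w\|_1\le2$. Adding $(1-\|w\|_1/2)\,e_1$ to its positive part and to its negative part gives distributions $\mu_+$ and $\mu_-$ with $\mu_+-\mu_-=w$.

The unknown parameter consists of zero-sum vectors $\varepsilon_1,\dots,\varepsilon_m\in\mathbb R^k$ supported on the special labels. Given these vectors, the examples are independent. For each example, draw a uniform sign $\xi$ and a uniform $j\in[m]$. Then choose one of the following, each with probability $\frac12$:

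- an *anchor*, with $x=\xi ha\,f_0$ and $y\sim\mu_\xi$;
- a *probe*, with $x=af_0+\xi bf_j$ and $y\sim(1-\rho)p^\circ+\rho\nu+\xi\varepsilon_j$.

Our choices of $\varepsilon_j$ will keep the last vector nonnegative. For a matrix $W$, write $z=aWf_0$ and $v_j=bWf_j$.

**Lemma 9.** *There is a function $\varphi$, minimized at $z^\circ$, such that the expected loss of every $W$ is*
$$L(W)=\varphi(z)+\tfrac12\,\mathbb E_{j,\xi}\big[F(z+\xi v_j)-(p^\circ+\xi\varepsilon_j)\cdot(z+\xi v_j)\big].$$

*Proof.* Let $\varphi(z)=\frac12\mathbb E_\xi[F(\xi hz)-\xi h\,\sigma(\xi hz^\circ)\cdot z]$. This function is convex, and its gradient vanishes at $z^\circ$. The anchors contribute
$$\tfrac12\mathbb E_\xi F(\xi hz)-\tfrac h4\,w\cdot z=\varphi(z)+\tfrac\rho2(\nu-p^\circ)\cdot z.$$
Because $\mathbb E\xi=0$, the probes contribute the second term in the lemma minus $\frac\rho2(\nu-p^\circ)\cdot z$. ∎

Let $\mathcal H_t$ consist of the learner's random seed and its observations before round $t$. For a proper learner, $W_t$ is a function of $\mathcal H_t$, so $\mathbb E\ell_t(W_t)=\mathbb EL(W_t)$. We will draw the parameter from a prior and choose a comparator $W^*\in\mathcal K$ depending on it. Averaging over the sequence of examples then gives
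$$\mathcal R^*\ge\inf_{\text{learners}}\ \sum_t\mathbb E[L(W_t)-L(W^*)].$$

Call a round *informative* if its example is a probe and $\hat y_t$ is special. Given $\mathcal H_t$, the distribution of the observations in round $t$ depends on the parameter only through the feedback bit of an informative round. Write $q_t^{j,\xi}=\sigma(W_t(af_0+\xi bf_j))$.

We use two elementary facts, valid for distributions $p,q$ and any set of labels $Y$:
$$F(z)-p\cdot z=\mathrm{KL}(p\,\|\,\sigma(z))+\mathrm{Entropy}(p),\tag{1}$$
$$q(Y)\le2\,\mathrm{KL}(p\,\|\,q)+2\,p(Y).\tag{2}$$
Inequality (2) follows from $q_i\le2(\sqrt{q_i}-\sqrt{p_i})^2+2p_i$ and $\sum_i(\sqrt{q_i}-\sqrt{p_i})^2\le\mathrm{KL}(p\|q)$.

### 4.2 Proof of Theorem 4(c)

We use the van Trees inequality [GL95] in the following form. Let $\theta$ have density $\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$ on $[-\theta_0,\theta_0]$. Suppose an observation has a likelihood that is smooth in $\theta$, with support independent of $\theta$ and Fisher information $J(\theta)$. Then every estimator satisfies
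$$\mathbb E(\hat\theta-\theta)^2\ge\frac1{\pi^2/\theta_0^2+\mathbb EJ(\theta)}.$$

**Parameters.** Let $1/\delta=\min\{T^{1/3},\max\{k,\kappa/14\}\}$, which is at least $k$. By Lemma 1, choose $z^\circ$ with $\|z^\circ\|\le B-1$ and $p^\circ_2=p^\circ_3=\delta$. Take $Z=B$, $r=1$, $b^2=1/(2B)$, and
$$S=\sqrt{\delta^3T/\rho}\ \ge1,\qquad m=\min\{n-1,\lfloor S\rfloor\},\qquad\theta_0^2=\frac1{100S}.$$
Draw $\theta_1,\dots,\theta_m$ independently from the density above, and put $\varepsilon_j=\delta\theta_j(e_2-e_3)$.

Then $p^{j,\xi}:=p^\circ+\xi\varepsilon_j$ is a distribution. At a probe, a special label has probability $(1-\rho)\delta+\rho/2\pm\delta\theta_j$. This lies in $[\rho/2,1/2]$, because $\delta\le\frac13$, $\rho\le\frac18$ and $|\theta_j|\le\frac1{10}$.

**The comparator.** Let $W^*$ have $z=z^\circ$ and $v_j=u_j(e_2-e_3)$, where $\tanh u_j=\theta_j$. Let it vanish on vectors orthogonal to $f_0,\dots,f_m$. Since $|u_j|\le2\theta_0$,
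$$\|W^*\|^2\le\frac{(B-1)^2}{1-1/(2B)}+16Bm\theta_0^2\le B(B-1)+B=B^2.$$
Write $c_j=\cosh u_j$, so that $1\le c_j\le1+\theta_j^2$. The special entries of $p^{j,\xi}$ are $\delta e^{\pm\xi u_j}/c_j$. Therefore
$$\mathrm{KL}\big(p^{j,\xi}\,\|\,\sigma(z^\circ+\xi v_j)\big)=\log\big(1+2\delta(c_j-1)\big)-2\delta\log c_j\le\delta(c_j-1)^2\le\delta\theta_0^4 .$$
By Lemma 9 and (1), the expected regret is at least
$$C-\tfrac12T\delta\theta_0^4,\qquad\text{where}\quad C:=\tfrac12\sum_{t}\mathbb E\,\mathrm{KL}\big(p^{j,\xi}\,\|\,q_t^{j,\xi}\big).\tag{3}$$

**Small regret requires estimation.** For fixed $t,j,\xi$, write $q=q_t^{j,\xi}$ and let $\hat\theta=\xi(q_2-q_3)/(q_2+q_3)$. This is a function of $\mathcal H_t$. Apply the chain rule for KL to the event that the label lies in $\{2,3\}$, and then Pinsker's inequality. This gives
$$\mathrm{KL}(p^{j,\xi}\,\|\,q)\ge\delta\,(\hat\theta-\theta_j)^2.\tag{4}$$

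**Small regret limits information.** By (2), the expected number of informative rounds before round $t$ is at most $2C+2\delta(t-1)$.

To estimate $\theta_j$, treat $\mathcal H_t$ and the other coordinates of $\theta$ as the observation. Its likelihood depends on $\theta_j$ only through the bits of informative rounds with index $j$. The score is a sum of martingale differences, so the conditional Fisher informations add. Each such bit contributes $\delta^2/(P(1-P))\le4\delta^2/\rho$, where $P\in[\rho/2,1/2]$ is its mean.

Apply (4), the van Trees inequality, and Jensen's inequality over $j$. With $G=\rho m/(16\delta^2)$, we obtain
$$C\ge\frac\delta2\sum_{t=0}^{T-1}\frac1{1000S+8\delta^2(C+\delta t)/(\rho m)}=G\sum_{t=0}^{T-1}\frac{\delta}{2000SG+C+\delta t}\ge G\log\Big(1+\frac{\delta T}{2000SG+C}\Big).$$
We have $\delta T=16S^2G/m$. So if $C\le1200SG$, then
$$C\ge G\log\Big(1+\frac S{200m}\Big)\ge\frac G{200}\log\Big(1+\frac Sm\Big).$$
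The same bound is immediate if $C>1200SG$.

**Conclusion.** The term subtracted in (3) equals $G/(1250m)$, and $S\ge m$. So the regret is at least $\frac G{400}\log(1+S/m)$.

Both possible values of $m$ satisfy $m\log(1+S/m)\ge\frac n3\log(1+S/n)$. For $m=n-1$ this is clear, and for $m=\lfloor S\rfloor$ the left side is at least $\frac S2\log2\ge S/3$. Hence the regret is
$$\Omega\Big(\frac n{B\delta^2}\log\Big(1+\frac{\sqrt{\delta^3T}}n\Big)\Big).$$
If $1/\delta=T^{1/3}$, this is $\Omega(T^{2/3}/B)$. Otherwise $\kappa/14\le1/\delta\le\kappa$, and it is $\Omega(\Phi/B)$. ∎

### 4.3 Proof of Theorem 4(d)

**Parameters.** Let $\Lambda=\log(kT)$. The hypotheses give $1\le\Lambda\le B/4$. Take $a^2=b^2=\frac12$ and
$$r=\Big\lfloor\frac{k-1}2\Big\rfloor,\quad m=\min\{n-1,\lceil B^2/r\rceil\},\quad N=mr,\quad U=\frac B{4\sqrt N},\quad Z=U+\Lambda,\quad z^\circ=Ze_1 .$$
Set
$$\Gamma=\min\Big\{\tfrac18(\rho rB^2T^2)^{1/3},\ \tfrac12\rho UT\Big\},\qquad\epsilon=\frac\Gamma{rUT}\le\frac\rho{2r}.$$
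Draw $\theta\in\{\pm1\}^{r\times m}$ uniformly, and let $\varepsilon_j=\epsilon\sum_{i=1}^r\theta_{ij}(e_{2i}-e_{2i+1})$. The bound on $\epsilon$ makes the label distributions valid.

Let $L^\circ$ be the value of $L$ when $z=z^\circ$ and all $v_j=0$. By Lemma 9 and (1),
$$L(W)-L^\circ=\varphi(z)-\varphi(z^\circ)+\tfrac12\mathbb E_{j,\xi}\mathrm{KL}\big(p^\circ\|\sigma(z+\xi v_j)\big)-\frac1{2m}\sum_j\varepsilon_j\cdot v_j .\tag{5}$$
We call $\frac1{2m}\sum_j\varepsilon_j\cdot v_j$ the *gain* of $W$.

**The comparator.** Let $W^*$ have $z=z^\circ$ and $v_j=(U/\epsilon)\varepsilon_j$, and let it vanish on vectors orthogonal to $f_0,\dots,f_m$. Since $Z\le B/2$, we have $\|W^*\|^2=2Z^2+4NU^2\le B^2$. Its gain is $r\epsilon U=\Gamma/T$. Its average KL divergence in (5) is
$$\mathbb E_{j,\xi}F(z^\circ+\xi v_j)-F(z^\circ)\le\log(1+ke^{U-Z})\le1/T.$$
Thus $T(L(W^*)-L^\circ)\le\frac12-\Gamma$.

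**The learner's information.** Let $C=\frac12\sum_t\mathbb E\,\mathrm{KL}(p^\circ\|q_t^{j,\xi})$. The special labels have $p^\circ$-mass at most $ke^{-Z}\le1/T$. By (2), the expected number of informative rounds is at most $2C+1$.

The mutual information $\mathcal I=I(\theta;\mathcal H_{T+1})$ is at most the average KL divergence of the law of the history given $\theta$ from any fixed law. Take the fixed law to be the one with $\epsilon=0$. Under it, an informative bit has mean $P\in[\rho/(2r),1/2]$, so that bit contributes at most $\epsilon^2/(P(1-P))\le4r\epsilon^2/\rho$. By the chain rule,
$$\mathcal I\le\frac{8r\epsilon^2}\rho\Big(C+\frac12\Big).$$

**The learner's gain.** Pinsker's inequality and the independence of the coordinates of $\theta$ give
$$\sum_{i,j}\mathbb E\big[\mathbb E[\theta_{ij}\mid\mathcal H_t]^2\big]\le2\sum_{i,j}I(\theta_{ij};\mathcal H_t)\le2\,\mathcal I.$$
Every $W\in\mathcal K$ satisfies $\sum_{i,j}(v_{j,2i}-v_{j,2i+1})^2\le2\sum_j\|v_j\|^2\le B^2$. Condition on $\mathcal H_t$ and apply Cauchy–Schwarz. The learner's total expected gain is then at most
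$$\frac{T\epsilon B}{2m}\sqrt{2\mathcal I}=\Gamma\sqrt{\frac{8\mathcal I}N}\le\Big(C+\frac12\Big)+\frac{16\Gamma^2r\epsilon^2}{\rho N}=C+\frac12+\frac{256\,\Gamma^4}{\rho rB^2T^2}\le C+\frac12+\frac\Gamma2 .$$
The first inequality in this display uses the bound on $\mathcal I$ and AM–GM. By (5), $\sum_t\mathbb E[L(W_t)-L^\circ]\ge-\frac12-\frac\Gamma2$. So the regret is at least $\Gamma/2-1$.

**The size of $\Gamma$.** Let $B'=\min\{B,\sqrt{nk}\}$. We have $r\ge k/4$ and $B'^2/8\le N\le B^2+k$.

The lower bound on $N$ gives $U\le B/B'$, and so $Z\le2\Lambda B/B'$. Hence $\rho rB^2\ge kBB'/(64\Lambda)$, and the first term in $\Gamma$ is $\Omega(\Psi/\Lambda)$.

The upper bound on $N$ gives $U\ge\frac16\min\{1,B/\sqrt k\}$. Also $\rho U=U/(8(U+\Lambda))\ge\min\{U,1\}/(16\Lambda)$. So the second term in $\Gamma$ is $\Omega(\min\{T,TB/\sqrt k\}/\Lambda)$. Now $T\ge\Psi$, and $TB\ge k^{5/2}$ implies $TB/\sqrt k\ge(kB^2T^2)^{1/3}\ge\Psi$.

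Thus $\Gamma=\Omega(\Psi/\Lambda)$. Since $\Lambda\le\frac43\log T$, the claim follows. ∎

## 5 Future Work

Two gaps remain in Corollary 5 apart from powers of $\log T$. The upper and lower bounds on the coefficient of $\log T$ differ by a factor $O(B^2)$. When $k$ grows, $k^3\le T<\kappa^3$ and $B<6\log T$, the bounds may differ by a factor $k^{1/3}$. We have not treated lower bounds for $T<k^3$. We also do not know whether the optimal regret $O(nk^2\log T)$ for constant $B$ can be attained in $O(nk)$ time per round.

## A Properties of the log-loss function

*Proof of Lemma 1.* Let $s=-(z_i+z_j)/2$ and $v=(\sum_{l\ne i,j}z_l^2)^{1/2}$. Then $2s^2+v^2\le B^2$. So $s\le B/\sqrt2$, and Cauchy–Schwarz gives $s+v\le\sqrt{3/2}\,B$. We bound the terms of
$$(\sigma(z)_i\,\sigma(z)_j)^{-1/2}=\sum_le^{z_l+s}$$
in three groups.

- The terms with $l\in\{i,j\}$ equal $e^{\pm(z_i-z_j)/2}\le e^{B/\sqrt2}$.
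- Any other term with $z_l<2$ is at most $8e^{B/\sqrt2}$.
- The remaining terms have $2\le z_l\le v$. Since $e^u/u^2$ increases on $[2,\infty)$, they satisfy $e^{z_l}\le(z_l^2/v^2)e^v$. Their total is at most $e^{s+v}$.

The sum is therefore at most $8\kappa$.

For the converse, consider the vectors
$$\tfrac{B-1}{\sqrt6}(2,-1,-1,0,\dots,0)\qquad\text{and}\qquad\tfrac{B-1}{\sqrt2}(0,-1,-1,0,\dots,0).$$
Their values of $1/\sigma_2=1/\sigma_3$ are at least $e^{\sqrt{3/2}(B-1)}$ and $\frac k3e^{(B-1)/\sqrt2}$, respectively. The larger of these is at least $\frac14e^{-\sqrt{3/2}}\kappa\ge\kappa/14$. Scale the corresponding vector continuously to $0$, where the value is $k$, and apply the intermediate value theorem. ∎

*Proof of Lemma 2.* The first step is the self-concordance argument of [Bac10]. Multiclass versions appear in [JGR21, AKZ22].

Let $g(s)=F(z+s\Delta)$. Then $g''$ and $g'''$ are the second and third central moments of the entries of $\Delta$ under $\sigma(z+s\Delta)$. These entries differ by at most $\sqrt2\|\Delta\|\le3B$. So $|g'''|\le3Bg''$, and $g''(s)\ge e^{-3Bs}g''(0)$. Since $B\ge1$,
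$$g(1)-g(0)-g'(0)\ge g''(0)\int_0^1(1-s)e^{-3Bs}\,ds\ge\frac{3B-1}{9B^2}\,g''(0)\ge\frac{\mathrm{Var}_p\Delta}{5B}.$$

Now let $i=i(p)$ and $\omega=\omega(p)$. By definition $8\kappa p_i\ge\omega$. Lemma 1 gives $8\kappa p_l\ge1$ for every $l\ne i$. Therefore
$$8\kappa\,\mathrm{Var}_p\Delta\ge\omega\min_c\sum_l(\Delta_l-c)^2+(1-\omega)\min_c\sum_{l\ne i}(\Delta_l-c)^2.$$
The first minimum is $\|\Delta\|^2$, because $\Delta\perp\mathbf 1$. The second is the squared distance from $\Delta$ to $\mathrm{span}\{\mathbf 1,e_i\}$, which is $\|\Delta\|^2-(u\cdot\Delta)^2$. So the right side equals $\Delta^\top M(p)\Delta$. ∎

## B Remaining proofs

### B.1 The potential lemma

*Proof of Lemma 3.* Let
$$S_t=\lambda I_n+\beta\sum_{s\le t}x_sx_s^\top,\qquad s_t=\beta\,x_t^\top S_{t-1}^{-1}x_t,\qquad G_t=V_t^\top A_{t-1}^{-1}V_t .$$
Since $M_s\preceq I$, we have $A_t\preceq I_k\otimes S_t$ for every $t$. Hence $G_t\succeq s_tM_t$. So the eigenvalues $g_1\ge\dots\ge g_k\ge0$ of $G_t$ satisfy $g_{k-1}\ge s_t$.

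By the Woodbury identity, $V_t^\top A_t^{-1}V_t=G_t(I+G_t)^{-1}$. Its spectral norm is $g_1/(1+g_1)\le\log(1+g_1)$. We also have $\det A_t/\det A_{t-1}=\prod_i(1+g_i)$ and $\det S_t/\det S_{t-1}=1+s_t$. Thus
$$\|V_t^\top A_t^{-1}V_t\|_2\le\log\frac{\det A_t}{\det A_{t-1}}-(k-2)\log\frac{\det S_t}{\det S_{t-1}}.$$
Sum over $t$, and use $\log\det(A_T/\lambda)\le k\log\det(S_T/\lambda)$. The total is at most $2\log\det(S_T/\lambda)$. By AM–GM applied to the eigenvalues of $S_T$, this is at most $2n\log(1+\beta T/(\lambda n))$. ∎

### B.2 Proof of Theorem 4(b)

If $\Psi=T$, always play $0$. If $B\le\sqrt{nk}$, use the second tuning in part (a). So assume $\sqrt{nk}<B\le T$, and put
$$N=nk,\qquad s=B/\sqrt N\ge1,\qquad\tau=s(6+\log s).$$
We use continuous exponential weights, analyzed by a volume argument as in [HAK07]. Following the reduction of [AKZ22], we update only after a correct exploratory guess.

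> **Algorithm 2.** Parameters: $\gamma\in(0,1]$ and $\eta=\gamma/(2\tau)$.
>
> Let $Q_1$ have density proportional to $e^{-\|W\|^2/(2s^2)}$ on $\mathcal K$. For $t=1,\dots,T$:
>
> 1. With probability $\gamma$, explore by playing $W_t=0$. Otherwise draw $W_t\sim Q_t$.
> 2. Let $\chi_t=1$ if the round was exploratory and $\hat y_t=y_t$, and let $\chi_t=0$ otherwise.
> 3. Set $Q_{t+1}(W)\propto Q_t(W)\,e^{-\eta\chi_t\ell_t(W)}$.

Each $Q_t$ is log-concave, so it can be sampled in polynomial time to any inverse-polynomial total variation error [LV07]. The updates do not depend on the samples, and losses on $\mathcal K$ are at most $\log k+2B$. So approximate sampling adds only $O(1)$ to the regret.

We use the following concentration bound. Suppose $Q$ has density proportional to $e^{-\|W\|^2/(2s^2)-V(W)}$ on a convex set, with $V$ convex. Then every $L$-Lipschitz function $f$ satisfies $\mathbb E_Qe^{u(f-\mathbb E_Qf)}\le e^{u^2s^2L^2/2}$ for all real $u$. This follows from the log-Sobolev inequality for such measures [BL00] and Herbst's argument [Led01].

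Let $a_t=\mathbb E_{Q_t}\ell_t$. We claim that
$$-\log\mathbb E_{Q_t}e^{-\eta\ell_t}\ge\eta a_t-\eta^2\tau(a_t+1).\tag{6}$$
If $a_t\ge s$, apply the concentration bound with $u=-\eta$ and $L=\sqrt2$. The left side of (6) is at least $\eta a_t-\eta^2s^2$, and $s^2\le\tau a_t$.

If $a_t<s$, the concentration bound gives $\mathbb E_{Q_t}e^{2\ell_t/s}\le e^6$. Every $\ell\ge0$ satisfies $\ell^2\le\tau\ell+s^2e^{(2\ell-\tau)/s}$. Indeed, the first term suffices when $\ell\le\tau$, and otherwise we use $(\ell/s)^2\le e^{\ell/s}$. Hence $\mathbb E_{Q_t}\ell_t^2\le\tau a_t+s$. Now (6) follows from $e^{-u}\le1-u+u^2/2$ for $u\ge0$, together with $\log(1+u)\le u$.

Let $W^*$ be the best comparator, and consider the set $(1-\frac1{BT})W^*+\frac1{BT}\mathcal K$. The density of $Q_1$ varies by a factor of at most $e^{N/2}$ on $\mathcal K$, so this set has mass at least $(2BT)^{-N}$. On this set, $\ell_t\le\ell_t(W^*)+3/T$. Therefore
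$$-\sum_t\chi_t\log\mathbb E_{Q_t}e^{-\eta\ell_t}=-\log\mathbb E_{Q_1}e^{-\eta\sum_t\chi_t\ell_t}\le\eta\sum_t\chi_t\ell_t(W^*)+2N\log(2BT).$$

Let $Y=\mathbb E\sum_t(a_t-\ell_t(W^*))$. Apply (6) and take expectations, using $\mathbb E_t\chi_t=\gamma/k$ and $\sum_t\ell_t(W^*)\le T\log k$. This gives
$$Y\le\frac{2kN\log(2BT)}{\eta\gamma}+\eta\tau\,(Y+2T\log k).$$
Since $\eta\tau=\gamma/2\le\frac12$,
$$\mathrm{Regret}\le Y+\gamma T\log k\le\frac{8kN\tau\log(2BT)}{\gamma^2}+3\gamma T\log k.$$
Choose $\gamma^3=kN\tau\log(2BT)/(T\log k)$, or always play $0$ if this exceeds $1$. Because $N\tau=B\sqrt{nk}\,(6+\log s)$ and $s\le B\le T$, the regret is $O\big((kB\sqrt{nk}\,T^2)^{1/3}\log^{4/3}(kT)\big)$. ∎

### B.3 Proof of Corollary 5

(i) Suppose $B\ge6\log T$. Then $\kappa\ge T$, so $\Phi\ge\frac12\sqrt{\kappa T}\ge\Psi/2$, and parts (b) and (d) of Theorem 4 match. The additive $1$ in (d) is negligible, since $\Psi\ge T^{2/3}$.

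Suppose $B<6\log T$. Parts (a) and (b) give the upper bound. If $T\ge\kappa^3$, then $\Phi\le\sqrt{\kappa T}\le T^{2/3}$, so (c) gives the lower bound. In general $T^{2/3}\ge\Psi/(kB^2)^{1/3}$, so (c) loses at most a further factor $k^{1/3}$ and powers of $\log T$.

(ii) Here $T^{1/4}\le\sqrt T/(n\kappa^{3/2})\le\sqrt T$, so $\Phi=\Theta(n\kappa^2\log T)$. Also $T\ge\kappa^3$, so $\Phi\le T^{2/3}$. Apply (a) and (c).

(iii) Let $B=c\log T$. Then $\kappa=\Theta(T^{\sqrt{3/2}\,c})$ and $\Psi=T^{2/3+o(1)}$. If $\sqrt6c\le\frac23$, then $\Phi=T^{\sqrt6c+o(1)}$. Otherwise $\Phi=\Theta(\sqrt{\kappa T})=\Omega(T^{2/3})$. For $B=T^c$, we have $\Psi=\Theta(T^{(2+c)/3})$ and $\Phi\ge\Psi/2$. In each case, apply (i) with $\alpha=B/(RD)$. ∎
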